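# A Short Proof of the Convergence Bound for Integrated Learning and Pauli Noise Mitigation

Claude

*Autonomous unpublished manuscript*

## Abstract

Naved, Xie, Szpankowski and Grama train a parameterized quantum circuit together with an inverse Pauli noise model by proximal stochastic gradient descent. Their main theorem bounds the weighted average loss of the iterates. We give a self-contained proof of this bound in about a page, including the gradient formula and the unbiasedness of the quantum estimator. The quantum part uses only that a circuit is linear in each of its factors. The optimization part uses the mean value theorem and the defining inequality of a projection. The proof allows any positive learning rates and any feasible comparison point, and it lowers one constant from $3/2$ to $1$.

## 1 Introduction

Gate noise biases the expectation values from which a parameterized quantum circuit (PQC) is trained. Probabilistic error cancellation [2] removes the bias by simulating the inverse of the noise, and the sparse Pauli–Lindblad model [3] makes that inverse easy to sample. Both need the noise to be characterized beforehand. Naved, Xie, Szpankowski and Grama [1] instead learn the coefficients of the inverse along with the gate angles. Their main result [1, Theorems 3.2 and A.31] is a convergence bound for this joint optimization.

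Their proof is long. It obtains the gradient from a Pauli-basis expansion, unbiasedness from vectorized channels, and finite variance from the Efron–Stein inequality. It then combines nonexpansiveness of the proximal map with a comparison of gradients and the descent lemma. It also has a gap: after their Equation (37), the second moment of the estimator is bounded by its variance, which is valid only when the mean is zero.

In this paper, we give a shorter argument in which the variance appears directly.

**Main Contributions:** We prove the bound of [1] from three observations.

1. Each parameter occurs in one factor of the circuit, so differentiation and averaging can be done one factor at a time.
2. Up to an error that the bound already allows, the loss can be linearized with the gradient at *any* feasible point. If the gradient vanishes at the comparison point, this alone proves the theorem.
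3. A noisy projected step is an exact projected step from a randomly displaced starting point. In mean squared distance, the displacement costs exactly its variance.

No result of [1] is assumed.

Section 2 fixes the model. Section 3 describes the algorithm, states the results and compares the two proofs. Sections 4 and 5 contain related work and discussion. Formal statements and proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Parameterized Quantum Circuit (PQC)

A PQC is a sequence of gates $U_1,\dots,U_L$. Each gate is either a fixed unitary or a rotation $U_l(\theta_l)=\exp(i\theta_lG_l/2)$ generated by a Pauli string $G_l$. We write $\mathrm{Ad}_U(\rho)=U\rho U^\dagger$.

*Remark* 2.1. The rotation is written $\exp(i\theta G)$ in [1], but the shifts $\pm\pi/2$ used there require the half angle. For the full angle, take shifts $\pm\pi/4$ and $c_j=2$ in Section 3.2. The theorems are unaffected.

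### 2.2 Noise Model

Gate $l$ is followed by a fixed quantum channel $\Lambda_l$. In [1] this is a Pauli–Lindblad channel, but its form plays no role here. The trainable inverse model, denoted $\Lambda_l^{-1}$, is the composition of maps $\mathcal E_{P_{l,k}}(\sigma_{l,k})$ over a finite family of Pauli strings $P_{l,k}$, where

$$\mathcal E_P(\sigma)=e^{2\sigma}\big(q\,\mathrm{id}-(1-q)\,\mathrm{Ad}_P\big),\qquad q=q(\sigma)=\frac{1+e^{-2\sigma}}2,\qquad \sigma\ge0. \tag{1}$$

### 2.3 Noise-Mitigated PQCs

The noise-mitigated circuit is

$$\mathcal U_R=\big(\Lambda_L^{-1}\circ\Lambda_L\circ\mathrm{Ad}_{U_L}\big)\circ\cdots\circ\big(\Lambda_1^{-1}\circ\Lambda_1\circ\mathrm{Ad}_{U_1}\big). \tag{2}$$

We call the maps $\mathrm{Ad}_{U_l}$, $\Lambda_l$ and $\mathcal E_{P_{l,k}}(\sigma_{l,k})$ its *factors*. Its parameters form a vector $w=(\vec\sigma,\vec\theta)\in\mathbb R^d$.

## 3 Analysis of the Integrated Learning Framework

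### 3.1 Problem Statement and Assumptions

The data set $\mathcal D$ consists of finitely many states $\rho_s$ with labels $y_s\in\{-1,1\}$. For an observable $\mathcal M$, the *value* of the circuit and the loss are

$$f_s(w)=\operatorname{tr}\big(\mathcal M\,\mathcal U_R(\rho_s)\big),\qquad \mathcal L(w)=\frac1{|\mathcal D|}\sum_s\big(y_s-f_s(w)\big)^2 .$$

As in [1], we assume the following.

**Assumption 3.1.** The parameters range over a compact box $\mathcal X\subset\mathbb R^d$ on which every $\sigma_{l,k}\ge0$.

**Assumption 3.2.** Pauli gates, state preparation and measurement are noiseless, and $\mathcal M$ is Hermitian with eigenvalues $\pm1$.

Norms are Euclidean unless marked otherwise. Let $\mathfrak B_{\max}$ be the sum of the squared side lengths of $\mathcal X$, which is its squared diameter. Let $L_{\mathcal X}$ be a Lipschitz constant of $\nabla\mathcal L$ on $\mathcal X$. This is the sense in which the proof in [1] uses its "local Lipschitz constant".

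### 3.2 Gradient and its Estimation

#### 3.2.1 Derivation of Gradient

To each coordinate $j$ we attach a constant $c_j$ and two circuits, called plus and minus, with values $f_s^{j,+}$ and $f_s^{j,-}$.

- For a coordinate $\theta_l$, the two circuits have this angle shifted by $\pm\pi/2$, and $c_j=1$.
- For a coordinate $\sigma_{l,k}$, the plus circuit is (2), the minus circuit has $\mathrm{Ad}_{P_{l,k}}$ inserted between $\Lambda_l$ and $\Lambda_l^{-1}$, and $c_j=2$.

Lemma A.1 shows that in both cases

$$\partial_jf_s=c_j\,\frac{f_s^{j,+}-f_s^{j,-}}2. \tag{3}$$

#### 3.2.2 Estimation Algorithm

We recall the estimator of [1, Algorithms 2–5]. Put $\Gamma=\exp(2\sum_{l,k}\sigma_{l,k})\ge1$. A *shot* of any of the circuits above is produced as follows.

1. Draw independent bits $b_{l,k}$ with $\Pr[b_{l,k}=0]=q(\sigma_{l,k})$.
2. Run the circuit on $\rho_s$ with $(\mathrm{Ad}_{P_{l,k}})^{b_{l,k}}$ in place of each $\mathcal E_{P_{l,k}}(\sigma_{l,k})$.
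3. Measure $\mathcal M$ and multiply the outcome by $\Gamma\,(-1)^{\sum b_{l,k}}$.

Fix a positive integer $p$ and a positive even integer $N$, and draw a uniformly random data index $s$. The estimate $g(w)$ has coordinates

$$g_j(w)=-2c_j\,\chi_j\,(y_s-A_j)\,B_j, \tag{4}$$

where, independently given $s$:

- $\chi_j$ is a Bernoulli$(1/p)$ variable;
- $A_j$ is the average of $N/2$ shots of (2);
- $B_j$ is the average of $N/2$ signed shots, for each of which a fair coin selects either a shot of the plus circuit or the negative of a shot of the minus circuit.

The shots for coordinate $j$ need only be taken when $\chi_j=1$. Lemma A.2 shows that $\mathbb E\,g(w)=\nabla\mathcal L(w)/p$ and that the variance

$$\mathcal V=\sup_{w\in\mathcal X}\mathbb E\,\big\|g(w)-\nabla\mathcal L(w)/p\big\|^2$$

is finite. Throughout, the supremum may be restricted to points that the algorithm can visit.

#### 3.2.3 Sample Complexity

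The convergence proof works for every $N$. For completeness, we also record the measurement count of [1, Theorem 3.1].

**Theorem 3.1** (Informal Version of Theorem A.3). *An expected number of shots*

$$\frac dp\cdot\frac{32^2\,\Gamma^4}{2\varepsilon^2}\ln\frac{2d}{\delta p}$$

*suffices, up to rounding, to estimate every selected partial derivative of the sampled loss within $\varepsilon$, with probability at least $1-\delta$.*

The appendix of [1] measures this error in the Euclidean norm, where the claim fails (Example A.7).

### 3.3 Optimization and Convergence

The proximal map in [1] is that of the indicator function of $\mathcal X$, so it is the Euclidean projection $\Pi$ onto $\mathcal X$. From an initial point $w_0\in\mathcal X$, the learning algorithm performs the updates

$$w_t=\Pi\big(w_{t-1}-\eta_t\,g(w_{t-1})\big),\qquad t=1,\dots,T, \tag{5}$$

with fresh randomness in each round. If $w_0$ is random, we condition on it. Write $S=\sum_{t=1}^T\eta_t$. The main theorem of [1] is the following.

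**Theorem 3.2** (Informal Version of Theorem A.4). *For a stationary point $\overline w\in\mathcal X$,*

$$\frac1S\sum_{t=1}^T\eta_t\,\mathbb E[\mathcal L(w_t)]-\mathcal L(\overline w)\le\frac{p\,\|w_0-\overline w\|^2}{2S}+\frac32L_{\mathcal X}\mathfrak B_{\max}+\frac{p\,\mathcal V\sum_{t=1}^T\eta_t^2}{2S}. \tag{6}$$

Theorem A.4 proves (6) with $1$ in place of $3/2$, for every $\overline w\in\mathcal X$. The learning rates need not be decreasing, summable or less than $1$.

*Remark* 3.3. Two numberings of the iterates occur in [1]. The telescoping sum in their Equation (38) runs from $w_0$ to $w_T$ with rates $\eta_1,\dots,\eta_T$, as in (5). Their update rule instead uses $\eta_t$ to pass from $w_t$ to $w_{t+1}$. If "stationary" means $\nabla\mathcal L(\overline w)=0$, Theorem A.4(a) proves (6) in either numbering. If constrained stationary points on the boundary are admitted, Theorem A.4(b) proves (6) in the first numbering, and (6) is false in the second (Example A.6).

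The two proofs compare as follows.

| Step | Proof in [1] | Proof here |
|---|---|---|
| Gradient in $\sigma$ | Pauli expansion, symplectic products, eigenvalues, resummation | Derivative of (1) |
| Unbiasedness | Vectorized channels | Linearity in each factor |
| Finite variance | Efron–Stein inequality | The estimator is bounded |
| Nonconvexity | Gradient comparison and descent lemma | Mean value theorem |
| One update | Nonexpansiveness and a second moment bound | Projection inequality, giving the variance |

## 4 Related Work

The model, the estimator, formula (3) and the bound (6) are those of [1], whose convergence argument draws on Garrigos and Gower [4]. We know of no other proof of (6).

Signed sampling of inverse channels is due to Temme, Bravyi and Gambetta [2], and the product form (1) to van den Berg et al. [3]. The rule for rotation angles is the parameter-shift rule [5, 6]. Meyer, Borregaard and Eisert [7, Appendix A] differentiate noisy circuits one channel at a time, including mixtures of two channels. Lemma A.1 applies their idea to the signed mixture (1). Sweke et al. [8] develop unbiased finite-shot gradient estimators, and Jose and Simeone [9] analyze stochastic gradient descent with a fixed error-cancellation scheme.

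Evaluating the loss after the update, so that the variance replaces the second moment, is a known technique in convex optimization. See Lan [10], Dekel et al. [11] and Bubeck [12, Theorem 6.3]. Treating a linearization error as an additive constant is the inexact-oracle viewpoint of Devolder, Glineur and Nesterov [13]. Our argument adapts these two ideas. The smooth convex analyses restrict the learning rate in order to absorb a curvature term, whereas here one mean value estimate covers both curvature and nonconvexity. For convex objectives, Condat and Richtárik [14] give exact last-iterate bounds.

## 5 Discussions

The bound (6) needs only a Lipschitz gradient on a compact convex set and an estimator with the right mean and finite variance. The proof also shows the limits of the bound. Its middle term does not decrease with $T$, and when $\nabla\mathcal L(\overline w)=0$ the bound holds for every feasible sequence. Thus (6) alone does not imply that the iterates approach a stationary point. Such a conclusion needs a different measure of progress, as in [15].

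# A Appendix

The complete proof of the main theorem consists of Appendices A.1, A.2 and A.4. Appendices A.3 and A.5 are not used in it.

## A.1 Gradient

**Lemma A.1.** *Formula (3) holds, and $\nabla\mathcal L$ is Lipschitz on $\mathcal X$.*

*Proof of Lemma A.1.* The value of a circuit is linear in each factor, and each parameter occurs in exactly one factor. It therefore suffices to differentiate that factor.

Since $U(\theta)=\cos(\theta/2)I+i\sin(\theta/2)G$, the map $\mathrm{Ad}_{U(\theta)}$ is a combination of three fixed maps with coefficients $1$, $\cos\theta$ and $\sin\theta$. Each of these functions satisfies $F'(\theta)=\frac12\big(F(\theta+\frac\pi2)-F(\theta-\frac\pi2)\big)$. This gives (3) for an angle.

By (1), $\mathcal E_P(\sigma)=\frac12(\mathrm{id}+\mathrm{Ad}_P)+\frac12e^{2\sigma}(\mathrm{id}-\mathrm{Ad}_P)$. Since $\mathrm{Ad}_P^2=\mathrm{id}$,

$$\mathcal E_P'(\sigma)=e^{2\sigma}(\mathrm{id}-\mathrm{Ad}_P)=\mathcal E_P(\sigma)-\mathcal E_P(\sigma)\circ\mathrm{Ad}_P .$$

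Pauli strings commute up to sign, so $\mathrm{Ad}_P$ commutes with all factors of $\Lambda_l^{-1}$ and can be moved next to $\Lambda_l$. This gives (3) for an inverse noise parameter.

These expressions also show that $\mathcal L$ is a polynomial in $\cos\theta_l$, $\sin\theta_l$ and $e^{2\sigma_{l,k}}$. Its Hessian is therefore bounded on the compact convex set $\mathcal X$. $\square$

## A.2 Estimation of Gradient

**Lemma A.2.** *Given $s$ and $\chi_j=1$, the mean of $g_j(w)$ is $\partial_j(y_s-f_s)^2$. Consequently $\mathbb E\,g(w)=\nabla\mathcal L(w)/p$. Moreover, $\mathcal V<\infty$.*

*Proof of Lemma A.2.* Given its bits, a shot has as its mean the value of the circuit in which each $\mathcal E_P(\sigma)$ is replaced by $e^{2\sigma}(-\mathrm{Ad}_P)^b$. These random factors are independent, and by (1) each has mean $\mathcal E_P(\sigma)$. By linearity in each factor, the mean of a shot is the value of its circuit.

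Hence, given $s$, we have $\mathbb EA_j=f_s$, and $c_j\mathbb EB_j=\partial_jf_s$ by (3). As $A_j$ and $B_j$ are independent, (4) has conditional mean $-2(y_s-f_s)\,\partial_jf_s$. Averaging over $\chi_j$ and $s$ gives the second claim.

Finally, every shot equals $\pm\Gamma$, so $|g_j|\le8\Gamma^2$, which is bounded on $\mathcal X$. $\square$

## A.3 Sample Complexity

The argument in this subsection is a condensed form of the one in [1]. It uses McDiarmid's inequality [16]: if a function $F$ of $N$ independent variables changes by at most $c$ when any one variable changes, then $\Pr[|F-\mathbb EF|\ge\varepsilon]\le2e^{-2\varepsilon^2/(Nc^2)}$.

**Theorem A.3.** *Fix $w\in\mathcal X$, a data index $s$, $p\le d$, $\varepsilon>0$ and $\delta\in(0,1)$. Suppose $N\ge\frac{32^2\Gamma^4}{2\varepsilon^2}\ln\frac{2d}{\delta p}$. Then, with probability at least $1-\delta$, every $j$ with $\chi_j=1$ satisfies $|g_j-\partial_j(y_s-f_s)^2|<\varepsilon$. The expected number of shots is $Nd/p$.*

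*Proof of Theorem A.3.* Changing one shot moves $A_j$ or $B_j$ by at most $4\Gamma/N$, and so moves $g_j$ by at most $32\Gamma^2/N$. By Lemma A.2 and McDiarmid's inequality, a selected coordinate fails with probability at most $\delta p/d$. Each of the $d$ coordinates is selected with probability $1/p$ and then uses $N$ shots. Summing over the coordinates proves both claims. $\square$

## A.4 Convergence

**Theorem A.4.** *Let Assumptions 3.1 and 3.2 hold, let $\overline w\in\mathcal X$, and let $\eta_1,\dots,\eta_T>0$ have sum $S$.*

*(a) If $\nabla\mathcal L(\overline w)=0$, then $\mathcal L(w)-\mathcal L(\overline w)\le L_{\mathcal X}\mathfrak B_{\max}$ for all $w\in\mathcal X$. In particular, (6) holds for every random sequence in $\mathcal X$.*

*(b) For arbitrary $\overline w$, the iterates (5) satisfy*

$$\frac1S\sum_{t=1}^T\eta_t\,\mathbb E[\mathcal L(w_t)]-\mathcal L(\overline w)\le\frac{p\,\|w_0-\overline w\|^2}{2S}+L_{\mathcal X}\mathfrak B_{\max}+\frac{p\,\mathcal V\sum_{t=1}^T\eta_t^2}{2S}.$$

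*Proof of Theorem A.4.* Let $v,w\in\mathcal X$. By the mean value theorem, $\mathcal L(w)-\mathcal L(\overline w)=\langle\nabla\mathcal L(u),w-\overline w\rangle$ for some $u\in\mathcal X$. Replacing $u$ by $v$ changes the inner product by at most $L_{\mathcal X}\|u-v\|\,\|w-\overline w\|\le L_{\mathcal X}\mathfrak B_{\max}$. Thus

$$\mathcal L(w)-\mathcal L(\overline w)-L_{\mathcal X}\mathfrak B_{\max}\le\langle\nabla\mathcal L(v),\,w-\overline w\rangle. \tag{7}$$

Taking $v=\overline w$ proves (a).

For (b), fix $t$ and write $g(w_{t-1})=h+\xi$ with $h=\nabla\mathcal L(w_{t-1})/p$. Move the noise into the starting point by setting

$$x=w_{t-1}-\eta_t\xi-\overline w,\qquad z=w_t-\overline w .$$

The projection onto a closed convex set containing $\overline w$ satisfies $\langle a-\Pi(a),\,\Pi(a)-\overline w\rangle\ge0$ for every $a$. For the update (5), this reads $\langle x-\eta_th-z,\,z\rangle\ge0$. Therefore

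$$2\eta_t\langle h,z\rangle\le2\langle x,z\rangle-2\|z\|^2\le\|x\|^2-\|z\|^2. \tag{8}$$

By Lemma A.2, $\xi$ has mean zero given $w_{t-1}$, so $\mathbb E\|x\|^2\le\mathbb E\|w_{t-1}-\overline w\|^2+\eta_t^2\mathcal V$. Bound the left side of (8) from below by (7), with $v=w_{t-1}$ and $w=w_t$, and take expectations:

$$\frac{2\eta_t}p\Big(\mathbb E[\mathcal L(w_t)]-\mathcal L(\overline w)-L_{\mathcal X}\mathfrak B_{\max}\Big)\le\mathbb E\|w_{t-1}-\overline w\|^2-\mathbb E\|w_t-\overline w\|^2+\eta_t^2\mathcal V .$$

Sum over $t=1,\dots,T$, discard $-\mathbb E\|w_T-\overline w\|^2$, and multiply by $p/(2S)$. $\square$

*Remark* A.5. Part (b) also holds with $\mathcal L(w_{t-1})$ in place of $\mathcal L(w_t)$ if $\mathcal V$ is replaced by the second moment $\sup_w\mathbb E\|g(w)\|^2$. This is the form that the argument of [1] supports once its gap is repaired. Indeed, (8) with $h=0$ and $\xi=g(w_{t-1})$ gives $\|w_t-\overline w\|^2\le\|w_{t-1}-\overline w-\eta_tg(w_{t-1})\|^2$. Expand the square, take expectations using Lemma A.2, apply (7) with $v=w=w_{t-1}$, and sum as before.

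## A.5 Examples

These examples justify the conventions in Remark 3.3 and Theorem 3.1. Both use one noiseless qubit, rotations $e^{i\theta X/2}$, no inverse noise parameters, $\mathcal M=Z$, a single data point with label $1$, and $p=1$.

**Example A.6** (The numbering matters at boundary points). Take one rotation, $\rho=|0\rangle\langle0|$, $N=80$, $T=1$ and $\mathcal X=[\pi/3,\pi/3+D]$, with $D\to0$. Then $\mathcal L(\theta)=(1-\cos\theta)^2$ is minimized over $\mathcal X$ at $\overline w=\pi/3$, and

$$\mathcal L(\overline w+D)-\mathcal L(\overline w)=\tfrac{\sqrt3}2D+O(D^2),\qquad L_{\mathcal X}\mathfrak B_{\max}=O(D^2).$$

The estimator is $g=-2(1-A)B$, where $A,B\in[-1,1]$ are independent with variances at most $1/40$. Hence

$$\operatorname{Var}g=4\big(\mathbb E[(1-A)^2]\operatorname{Var}B+(\mathbb EB)^2\operatorname{Var}A\big)\le\tfrac12 .$$

Suppose that $\eta_t$ is used to pass from $w_t$ to $w_{t+1}$. There are two ways to start.

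- The first update uses $\eta_1$, so that $w_1=w_0$. Take $w_0=\overline w+D$ and $\eta_1=D$. The left side of (6) is $\frac{\sqrt3}2D+O(D^2)$, while the right side is at most $\frac34D+O(D^2)$.
- The first update uses $\eta_0$. Take $w_0=\overline w$, $\eta_0=1/2$ and $\eta_1=D^2$. With a positive probability independent of $D$, we have $A=-1$ and $B=1$, and then $w_1=\overline w+D$. The left side of (6) is at least a positive multiple of $D$, while the right side is $O(D^2)$.

In both cases (6) fails for small $D$.

**Example A.7** (Theorem A.3 fails in the Euclidean norm). Take $d$ rotations and $\rho=I/2$. The true gradient is zero and every shot is a fair sign. The $g_j$ are independent, with $g_j^2\le16$ and $\mathbb Eg_j^2\ge8/N$. Thus $\|g\|^2$ has mean $\mu\ge8d/N$ and variance at most $16\mu$. For fixed $\varepsilon$ and $\delta$, Theorem A.3 allows $N=O(\log d)$. Then $\mu\to\infty$ as $d\to\infty$, and Chebyshev's inequality gives $\|g\|\to\infty$ in probability.
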